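# A short proof that Gauss-Seidel gives the best MAAOR majorizer for the linear complementarity problem with an $H_+$-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error of the projected *Matrix Analogue of the AOR (MAAOR)* method for the Linear Complementarity Problem (LCP) is controlled by a nonnegative matrix, its *majorizer*. Hadjidimos and Tzoumas showed that, for an irreducible $H_+$-matrix, the Gauss-Seidel parameters minimize the spectral radius of the majorizer. We prove this by applying every majorizer to one fixed vector, a Perron vector of the Gauss-Seidel majorizer. No division into parameter cases and no comparison theorem for splittings is needed. The argument covers every $H_+$-matrix, every positive diagonal relaxation matrix and every real diagonal acceleration matrix. For irreducible matrices of order at least two we also determine all minimizers, and we recover the convergence intervals and the strict comparison with the majorizer of the modulus-based Gauss-Seidel method.

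**AMS (MOS) Subject Classifications:** Primary 65F10; Secondary 90C33

**Keywords:** linear complementarity problem, $H_+$-matrices, MAAOR method, projected Gauss-Seidel method, majorizer, Perron vector.

**Running Title:** The best MAAOR majorizer

## 1 Introduction

The *Linear Complementarity Problem (LCP)* with data $A\in\mathbb{R}^{n\times n}$ and $q\in\mathbb{R}^n$ asks for a vector $z\in\mathbb{R}^n$ such that

$$z\ge 0,\qquad Az+q\ge 0,\qquad z^T(Az+q)=0. \tag{1.1}$$

Its theory and applications can be found in [3, 4]. Throughout, $A$ is an $H_+$-matrix, that is, a real $H$-matrix with positive diagonal entries. Irreducibility is assumed only where it is stated.

Three families of iterations are commonly applied to (1.1).

a) *Projected methods* combine a relaxation sweep with projection onto the nonnegative orthant. They were analyzed by Cryer [5], Mangasarian [14] and Ahn [1]. Li and Dai [13] treated the generalized AOR method. Hadjidimos and Tzoumas [9] treated the MAAOR method of [7], which has two diagonal matrix parameters $R$ and $\Omega$.

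b) *Modulus algorithms*, due to van Bokhoven [18] and to Kappel and Watson [11], replace (1.1) by an equation involving absolute values.

c) *Modulus-based splitting methods*, due to Bai [2], apply a matrix splitting to such an equation. The best parameters of their AOR version (MBSAOR) were found in [8, 6].

See [10] for a comparison of the three families and [12] for a recent survey.

The main theorem of [9], Theorem 4.3 there, says that $R=\Omega=I$ minimizes the spectral radius of the MAAOR majorizer among the convergent choices, when $A$ is irreducible. Corollary 4.1 there adds strictness for $\Omega\ne I$. The proof distinguishes six sign patterns of the parameters and improves the splitting in five stages. It uses permutations, Varga's theorem on regular splittings [19, Theorem 3.29] and a comparison theorem of Marek and Szyld [15, Theorem 3.13]. This is the only earlier proof in that generality known to us.

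Here the five stages are replaced by the single inequality (4.7). Testing one iteration matrix on a Perron vector of another is a classical technique, familiar from the Stein-Rosenberg theorem [17], [19, Chapter 3] and from [15]. Our contribution is the observation that the Gauss-Seidel Perron vector is a valid test vector for all $R$ and $\Omega$ at once. No result of [9] is used in the proofs.

Section 2 defines the method and section 3 derives its majorizer. Section 4 contains the convergence intervals, the main theorem (Theorem 4.3) and the comparison with the modulus-based method. A reader interested only in the main theorem needs just (2.1), (3.1), section 4.2.1 and section 4.2.3. An example follows in section 5 and some remarks in section 6.

## 2 The projected MAAOR method

Inequalities and moduli of vectors and matrices are taken entrywise. We write $\rho(\cdot)$ for the spectral radius and $e$ for the vector of ones.

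Let $D$ be the diagonal part of $A$ and write $D^{-1}A=I-\widetilde L-\widetilde U$, with $\widetilde L$ strictly lower and $\widetilde U$ strictly upper triangular. Put $\widetilde q:=D^{-1}q$ and

$$L:=|\widetilde L|,\qquad U:=|\widetilde U|,\qquad B:=L+U,\qquad \mu:=\rho(B). \tag{2.1}$$

For a matrix with positive diagonal, the $H_+$ property is equivalent to $\mu<1$ [3]. Also, $A$ is irreducible exactly when $B$ is. From now on

$$\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n),\quad \omega_i>0,\qquad R=\operatorname{diag}(r_1,\dots,r_n),\quad r_i\in\mathbb{R}.$$

**Definition 2.1.** *Let $z_+$ be the vector with components $\max\{z_i,0\}$. The projected MAAOR method is $z^{(k+1)}=\Phi(z^{(k)})$, where*

$$\Phi(z)=\Big(R\widetilde L\,\Phi(z)+\big(I-\Omega+(\Omega-R)\widetilde L+\Omega\widetilde U\big)z-\Omega\widetilde q\Big)_+ . \tag{2.2}$$

Since $\widetilde L$ is strictly lower triangular, (2.2) determines the components of $\Phi(z)$ one after another. The equation $\Phi(z)=z$ amounts to $z=(z-\Omega D^{-1}(Az+q))_+$, or $\min\{z,\Omega D^{-1}(Az+q)\}=0$. Hence the fixed points of $\Phi$ are exactly the solutions of (1.1). The choice $R=\Omega=I$ gives the projected Gauss-Seidel method.

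## 3 Convergence of the method

Define

$$M:=I-|R|L,\qquad N:=|I-\Omega|+|\Omega-R|L+\Omega U,\qquad G\equiv G_{R,\Omega}:=M^{-1}N. \tag{3.1}$$

We have $M^{-1}=\sum_{j=0}^{n-1}(|R|L)^j\ge0$, so $G\ge 0$. The matrix $G$ is the *majorizer* of the method. The two theorems below contain Theorems 3.1–3.3 of [9]. Their proofs are standard and are included for completeness; see [1] and, for scalar SOR, [16, Lemma 5.2].

**Theorem 3.1.** *For all $y,z\in\mathbb{R}^n$, $\;|\Phi(y)-\Phi(z)|\le G|y-z|$.*

**Proof:** Put $d:=|\Phi(y)-\Phi(z)|$. Since $|a_+-b_+|\le|a-b|$, equation (2.2) gives $d\le|R|Ld+N|y-z|$. Thus $Md\le N|y-z|$, and we multiply by $M^{-1}\ge0$. □

**Theorem 3.2.** *If $\rho(G)<1$, then (1.1) has exactly one solution $z^*$, and for every $z^{(0)}$ the iterates converge to it, with*

$$|z^{(k)}-z^*|\le (I-G)^{-1}G^k\,|z^{(1)}-z^{(0)}|. \tag{3.2}$$

**Proof:** Theorem 3.1 gives $|z^{(j+1)}-z^{(j)}|\le G^j|z^{(1)}-z^{(0)}|$. Summing over $j\ge k$ shows that the iterates have a limit $z^*$ satisfying (3.2). This limit is a fixed point because $\Phi$ is continuous. Any fixed point $y$ satisfies $|y-z^*|\le G^k|y-z^*|\to0$, so $y=z^*$. □

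## 4 Convergence intervals and best parameters

A nonnegative matrix $X$ has a *Perron vector*, that is, a nonzero $v\ge0$ with $Xv=\rho(X)v$ [3, Chapter 2]. If $\rho(G)\ge1$, a Perron vector of $G$ satisfies $Mv=\rho(G)^{-1}Nv\le Nv$, that is,

$$(I-|I-\Omega|)\,v\le(|R|+|\Omega-R|)Lv+\Omega Uv. \tag{4.1}$$

Both sets of convergence conditions below come from excluding (4.1).

### 4.1 Strictly diagonally dominant $H_+$-matrices

Let $l_i$ and $u_i$ be the $i$th row sums of $L$ and $U$.

**Theorem 4.1.** *We have $\rho(G)<1$ provided that*

$$(|r_i|+|\omega_i-r_i|)\,l_i+\omega_iu_i<1-|1-\omega_i|\qquad\text{for all } i. \tag{4.2}$$

**Proof:** Otherwise (4.1) holds for a nonzero $v\ge0$. The row in which $v$ has its largest component contradicts (4.2). □

When $l_i+u_i<1$ for all $i$, solving (4.2) for $\omega_i$ and $r_i$ gives the intervals of [7] listed in [9, Table 1].

### 4.2 General $H_+$-matrices

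#### 4.2.1 Preliminaries

Besides the existence of Perron vectors, we use two textbook facts [3, Chapter 2], [19, Chapter 2]. In both, $X\ge0$ is a square matrix and $v\ge0$ is a nonzero vector.

**(F1)** If $Xv\ge tv$ with $t\ge0$, then $\rho(X)\ge t$. (This holds because $X^kv\ge t^kv$ for all $k$.)

**(F2)** Let $X$ be irreducible, of order at least two. Then $\rho(X)>0$. If $Xv=tv$, then $t=\rho(X)$. If $Xv\ge\rho(X)v$, then $Xv=\rho(X)v$ and $v>0$.

The main inequality needs only (F1).

#### 4.2.2 Sufficient conditions for convergence

For $0<\omega_i<2$ set

$$c_i:=\frac{|r_i|+|\omega_i-r_i|}{1-|1-\omega_i|},\qquad C:=\operatorname{diag}(c_1,\dots,c_n).$$

**Theorem 4.2.** *Let $A$ be an irreducible $H_+$-matrix with $n\ge2$. Suppose that*

$$0<\omega_i<2\quad\text{and}\quad \mu c_i\le1\qquad\text{for all } i, \tag{4.3}$$

*and that $\mu c_i<1$ for at least one $i$. Then $\rho(CB)<1$ and $\rho(G)<1$, so the projected MAAOR method converges.*

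**Proof:** Suppose that one of the two spectral radii is at least $1$. Then some nonzero $v\ge0$ satisfies $v\le CBv$. For $CB$, take its Perron vector. For $G$, use (4.1) and $\Omega\le|R|+|\Omega-R|$.

It follows that $\mu v\le\mu CBv\le Bv$. By (F2), $Bv=\mu v$ and $v>0$. Hence $v\le\mu Cv$, which forces $\mu c_i\ge1$ for every $i$, a contradiction. □

This is Theorem 4.1 of [9]. Neither $\Phi$ nor $G$ depends on $r_1$, so one may set $r_1=\omega_1$ when checking the hypothesis. Since $|r_i|+|\omega_i-r_i|=\max\{\omega_i,|2r_i-\omega_i|\}$, condition (4.3) is equivalent to

$$0<\omega_i\le\frac{2}{1+\mu},\qquad |2r_i-\omega_i|\le\frac{\min\{\omega_i,\,2-\omega_i\}}{\mu}\qquad\text{for all } i. \tag{4.4}$$

These inequalities combine the six cases of [9, Table 2]. The subcase $0\le r_i\le\omega_i$ gives Theorem 4.2 of [9].

#### 4.2.3 The best MAAOR majorizer

The Gauss-Seidel majorizer is $T:=G_{I,I}=(I-L)^{-1}U$.

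**Theorem 4.3.** *Let $A$ be an $H_+$-matrix, $\Omega$ a positive diagonal matrix and $R$ a real diagonal matrix.*

*i) We have $\rho(T)<1$ and $\rho(T)\le\rho(G_{R,\Omega})$.*

*ii) If $A$ is irreducible and $n\ge2$, then $\rho(T)=\rho(G_{R,\Omega})$ if and only if $\Omega=I$ and $r_i=1$ for every nonzero row $i$ of $L$. In that case (2.2) is the projected Gauss-Seidel sweep.*

**Proof:** i) Let $\gamma:=\rho(T)$ and let $x$ be a Perron vector of $T$, so that

$$Ux=\gamma(x-Lx). \tag{4.5}$$

If $\gamma\ge1$, then $x=Lx+\gamma^{-1}Ux\le Bx$, and (F1) contradicts $\mu<1$. So $0\le\gamma<1$, and therefore

$$|I-\Omega|\ge\gamma(I-\Omega),\qquad |\Omega-R|\ge\gamma(\Omega-|R|). \tag{4.6}$$

Substituting (4.5) and (4.6) into the definition of $N$ gives

$$Nx\;\ge\;\gamma(I-\Omega)x+\gamma(\Omega-|R|)Lx+\gamma\Omega(x-Lx)\;=\;\gamma Mx. \tag{4.7}$$

Since $M^{-1}\ge0$, we get $Gx\ge\gamma x$. By (F1), $\rho(G)\ge\gamma$.

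ii) We first check that $\gamma>0$. The vector $w:=Te\ge0$ satisfies $w=Lw+Ue$. If $w_i$ were its first zero component, row $i$ of both $L$ and $U$ would vanish, contrary to irreducibility. So $w>0$, and (F1) gives $\gamma\ge\min_iw_i>0$.

Put $H:=N+\gamma|R|L$, so that $H-\gamma I=N-\gamma M$. Each off-diagonal entry of $H$ is the corresponding entry of $B$ multiplied by one of the positive numbers $\omega_i$ and $|\omega_i-r_i|+\gamma|r_i|$. Hence $H\ge0$ is irreducible.

Suppose $\rho(G)=\gamma$. A Perron vector $v$ of $G$ satisfies $Hv=\gamma v$, so $\rho(H)=\gamma$ by (F2). Inequality (4.7) says that $Hx\ge\gamma x$. By (F2) again, $x>0$ and (4.7) is an equality. Thus the first inequality of (4.6) is an equality in every row, and the second is an equality in every row in which $L$ is nonzero.

Since $0<\gamma<1$, the equation $|1-\omega_i|=\gamma(1-\omega_i)$ gives $\omega_i=1$. In a nonzero row of $L$ we then have $|1-r_i|=\gamma(1-|r_i|)\le\gamma|1-r_i|$, so $r_i=1$.

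Conversely, these conditions give $\Omega=I$ and $R\widetilde L=\widetilde L$. Then (2.2) is the Gauss-Seidel sweep and $G=T$. □

Theorem 4.3 contains Theorem 4.3 and Corollary 4.1 of [9]. The bound $\gamma<1$ is part of the Stein-Rosenberg theorem. The use of an auxiliary irreducible matrix in (ii) follows the proof of that theorem in [19, Chapter 3].

**Remark 4.1.** The vector $x$ does not depend on $R$ or $\Omega$. Hence any majorizers $G_1,\dots,G_k$, each with its own parameters, satisfy $G_k\cdots G_1x\ge\gamma^kx$. By (F1), $\rho(G_k\cdots G_1)\ge\rho(T^k)$, so changing the parameters between sweeps cannot improve on $T$ either.

**Remark 4.2.** Section 4.2.3 of [9] announces its aim in terms of $CB$, although its proof compares the matrices $G$. The Gauss-Seidel parameters also minimize $CB$, since $C\ge I$, with equality for $R=\Omega=I$. We have avoided the entrywise bound $G\le CB$ printed as (4.8) in [9]. It fails when $\omega_1\ne1$, because $G_{11}=|1-\omega_1|$ while $CB$ has zero diagonal.

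#### 4.2.4 Comparison with the modulus-based method

The best MBSAOR majorizer of [8, 6], as recorded in [9, (4.23)], is that of the modulus-based Gauss-Seidel method,

$$S:=(2I-L)^{-1}(L+2U).$$

Theorem 4.4 of [9], which compares it with $T$, turns out to be a special case of the results above.

**Theorem 4.4.** *If $A$ is an irreducible $H_+$-matrix and $n\ge2$, then $\rho(T)<\rho(S)<1$.*

**Proof:** We have $S=(I-\tfrac12L)^{-1}(\tfrac12L+U)=G_{\frac12I,\,I}$. Irreducibility gives $L\ne0$, so $\rho(T)<\rho(S)$ by Theorem 4.3. For these parameters $C=I$, so $\rho(S)<1$ by Theorem 4.2. □

## 5 A numerical example

**Example 5.1:** Let

$$A=\begin{bmatrix}1&-\frac12\\-\frac12&1\end{bmatrix},\qquad\text{so that}\qquad T=\begin{bmatrix}0&\frac12\\0&\frac14\end{bmatrix},\quad\gamma=\tfrac14,\quad x=(2,1)^T. \tag{5.1}$$

Table 1 shows the inequality $Gx\ge\gamma x=(\tfrac12,\tfrac14)^T$ for four choices of the parameters. All entries are exact.

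| $\Omega$ | $R$ | $(Gx)^T$ | $\rho(G)$ |
|---|---|---|---|
| $I$ | $I$ | $(1/2,\ 1/4)$ | $1/4$ |
| $I$ | $\frac12I$ | $(1/2,\ 5/8)$ | $(1+\sqrt{33})/16$ |
| $I$ | $0$ | $(1/2,\ 1)$ | $1/2$ |
| $\frac87I$ | $\frac87I$ | $(6/7,\ 31/49)$ | $(15+4\sqrt{11})/49$ |

Table 1: One test vector for four majorizers.

## 6 Concluding remarks

The optimality of the Gauss-Seidel majorizer rests on the cancellation of $\Omega$ in (4.7). The two bounds (4.6) hold whatever the signs of $1-\omega_i$, $\omega_i-r_i$ and $r_i$, which is why no cases arise.

As in [9], the comparison concerns majorizers and does not rank the actual rates of convergence. In Example 5.1 take $q=-Ae$, so that $z^*=e$ and the projection is inactive near $z^*$. For $R=\Omega=\frac87I$ the sweep is then linear SOR. Its iteration matrix has trace $2/49$ and determinant $1/49$, hence spectral radius $1/7$. This is smaller than the Gauss-Seidel value $1/4$, although the majorizer has the larger spectral radius.

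## Appendix

### A The reducible case

Theorem 4.3(i) applies to reducible matrices as it stands, with no passage to the Frobenius normal form. Part (ii) does not extend to them. Take the direct sum of the matrix in (5.1) with the $1\times1$ matrix $[1]$, and let $R=\Omega=\operatorname{diag}(1,1,\omega)$. Then $\rho(G)=\max\{\frac14,|1-\omega|\}$, so every $\omega\in[\frac34,\frac54]$ is a minimizer.
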